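# Round Complexity of Private Decentralized Empirical Risk Minimization on Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many communication rounds a given network needs for non-smooth, strongly convex empirical risk minimization when all messages must be differentially private. Write the target utility loss as $L^2/(\mu k^2)$. We associate three lengths with every connected graph: a spread $S$, a mixing radius $\tau$, and a pooling radius. In high dimension we prove the following: *i*) down to the utility level of Liu, Johansson and Shi (2022), the round complexity is $\Theta(\Delta+k(S+\tau))$, where $\Delta$ is the diameter and the constants are absolute; *ii*) the utility loss can be reduced by a further factor equal to the number of nodes $n$. The pooling radius then enters, and our bounds match up to a logarithm. The lower bounds place no restriction on local computation or message length. They show that privacy changes the role of the topology: on bounded-degree expanders, it can raise the number of rounds from $\mathcal O(k+\log n)$ to $\Theta(k\log n)$.

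*Keywords:* Differential privacy, distributed optimization, non-smooth convex optimization, round complexity, network topology.

## 1. INTRODUCTION

The speed of decentralized learning is usually expressed through the spectral gap $1-\beta$ of a mixing matrix or through the diameter $\Delta$. Consider $L$-Lipschitz losses, a $\mu$-strongly convex regularizer, and the target error $L^2/(\mu k^2)$. Bounds for consensus-based subgradient methods, such as dual averaging (Duchi et al., 2012), grow at least quadratically in $k$. Primal-dual methods bring the number of rounds down to order $k/\sqrt{1-\beta}$ (Scaman et al., 2018; Lan et al., 2020).

Liu et al. (2022) asked whether a general network can match centralized utility under differential privacy (DP). For $q$ samples per node in dimension $m$, they state the utility loss $\mathcal O(mL^2\log(1/\delta)/(\mu q^2\epsilon^2))$. Their bound requires at least order $k^2/(1-\beta)$ rounds. With an untrusted server, Lowy and Razaviyayn (2023) obtain a loss about $n$ times smaller, using smoothing and acceleration. Running that method on a spanning tree costs $\tilde{\mathcal O}(k\Delta)$ rounds.

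The published lower bounds do not tell us whether these costs are necessary. Arjevani and Shamir (2015) prove an $\Omega(k)$ bound under a span assumption. Scaman et al. (2018) treat black-box methods. Their spectral bound concerns specially chosen graphs, and their diameter bound controls only the Lipschitz constant of the average loss. Tyurin (2026) gives graph-dependent bounds for a different constraint, limited bandwidth. For private protocols, Dagan and Feldman (2020) treat a single round, and Gao et al. (2024) pose a rigorous round lower bound as an open problem. *How many rounds does a given graph need to reach a given utility privately?*

We answer this question in high dimension with a graph parameter $\Gamma_s$, indexed by the number $s$ of nodes that keep a copy of the model. For $T$ at least a constant multiple of $\Delta$, our algorithm has utility loss

$$\mathcal O\left(\frac{L^2}{\mu}\Big(\frac{\Gamma_s^2}{T^2}+\frac{s\,m}{nq^2\rho}\Big)\right),$$

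where $\rho\asymp\epsilon^2/\log(1/\delta)$. We prove that the first term is unavoidable for every private protocol once the dimension is large enough. This determines the round complexity of every graph up to absolute constants throughout the utility range of Liu et al. (2022), and up to a logarithm beyond it. The parameter $\Gamma_n$ is at most of order $\min\{\Delta,1/\sqrt{1-\beta}\}$ and can be polynomially smaller. The parameter $\Gamma_1$, which corresponds to the best attainable utility, is of the order of the mean distance between nodes.

Section 2 defines the model and the graph parameters. Section 3 gives the algorithm and the main results, and Section 4 evaluates them on examples. Longer proofs are in the appendices.

## 2. PRELIMINARIES

### 2.1 Basic Setup

The network is a connected undirected graph on $N=\{1,\dots,n\}$, $n\ge2$. It has distance $d$, diameter $\Delta$, and mean distance $\bar d=n^{-2}\sum_{i,j}d(i,j)$. Node $i$ holds $D_i=(\xi_{i1},\dots,\xi_{iq})$. The nodes seek the minimizer $x^*$ of

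$$F(x)=\frac1n\sum_{i=1}^n f_i(x)+h(x),\qquad f_i(x)=\frac1q\sum_{j=1}^q l(x,\xi_{ij}),\qquad x\in\mathbb R^m. \tag{1}$$

*Assumption 1.* Each $l(\cdot,\xi)$ is convex and $L$-Lipschitz on $\mathbb R^m$. The regularizer $h$ is proper, closed and $\mu$-strongly convex.

A loss given only on $\mathrm{dom}(h)$ can be extended by $\inf_y\{l(y,\xi)+L\|x-y\|\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

In round $t$ of a *protocol*, node $i$ sends a message $z_i(t)$ to its neighbors. Its *view* consists of a public random seed and the earlier messages of itself and its neighbors. The message is an arbitrary measurable function of $D_i$, the view, and private coins that are independent across nodes. After round $T$, node $i$ computes $\hat x_i$ from its view. The *utility loss* is $\sup_D\max_i\mathbb E[F(\hat x_i)-F(x^*)]$. The *transcript* $Z$ consists of the seed and all messages.

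### 2.2 Differential Privacy

We use the Rényi guarantee through which Liu et al. (2022) analyze their method, also called zero-concentrated DP.

*Definition 1.* A protocol is *$\rho$-private* if, whenever $D$ and $D'$ differ in one sample, the Rényi divergence of order $\alpha$ between the two laws of $Z$ is at most $\alpha\rho$ for all $\alpha>1$.

We use the following facts from Bun and Steinke (2016). Adding $\mathcal N(0,\sigma^2I)$ noise to a query of sensitivity $\varsigma$ is $\varsigma^2/(2\sigma^2)$-private. Parameters add under adaptive composition and are preserved by post-processing. Changing $u$ samples replaces $\rho$ by $u^2\rho$. Finally, $\rho$-privacy implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP, and $\epsilon$-DP implies $\epsilon^2/2$-privacy.

Our round lower bound needs only a weaker property. The *kernel* of node $i$ in round $t$ is the conditional law of $z_i(t)$ given $D_i$ and its view. Fix reference kernels that depend on the view alone. Let $\Lambda_i^t$ be the product, over rounds $1,\dots,t$, of the densities of node $i$'s kernels relative to the reference kernels. A density is taken to be infinite on any singular part.

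*Definition 2.* A protocol has *leakage* $B\ge1$ if there are reference kernels such that $\Pr[\max_{i,t}\Lambda_i^t\le e^B]\ge0.9$ for every dataset.

*Lemma 1.* A $\rho$-private protocol has leakage $2q^2\rho+\ln(10n)$. A protocol in which each node sends at most $b\ge1$ bits in total, in messages of prescribed lengths, has leakage $b$.

### 2.3 Three Lengths of a Graph

*Definition 3.*

- The *spread* is $S=\max_{|A|\ge n/2}\frac1n\sum_i d(i,A)$.
- The *mixing radius* $\tau$ is the largest integer for which there are vectors $u_i,v_i$ in a Euclidean unit ball, with averages $\bar u,\bar v$, such that $\langle\bar u,\bar v\rangle\ge1/200$ and $u_i\perp v_j$ whenever $d(i,j)<\tau$.
- For an integer $1\le s\le n$, the *pooling radius* $R_s$ is the least radius at which $s$ balls can cover at least half of the nodes.

We set $\Gamma_s=S+\tau+R_s$.

The spread is a first-moment version of the spread constant of Alon et al. (1998). The mixing radius is a semidefinite relaxation, in the manner of Lovász (1979), of the largest distance between two sets of linear size. Splitting $N$ into two nearly equal parts shows that $\tau\ge1$. All three lengths are at most $\Delta$, and $R_n=0$.

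*Lemma 2.* The following hold.

(a) $\Gamma_n\le C/\sqrt{1-\beta}$ for every symmetric doubly stochastic matrix $W$ supported on the graph, where $\beta<1$ is its second largest singular value.

(b) $c\bar d\le\Gamma_1\le C\bar d$.

(c) For $s\le s'$, we have $\Gamma_{s'}\le\Gamma_s\le\Gamma_{s'}+4S\lceil\log_2(s'/s)\rceil$.

## 3. PRIVATE OPTIMIZATION OVER A BACKBONE

### 3.1 The Algorithm

The model is stored at a set of hubs. The next lemma provides hubs that mix quickly and are close to the average node. Lemmas 1–3 are proved in Appendix A.

*Lemma 3.* (Backbone). Let $r=\lceil26\Gamma_s\rceil$. There are a set $H$ of at most $s$ nodes, a positive probability vector $\pi$ on $H$, a symmetric matrix $Q$ indexed by $H$, and a map $o:N\to H$ such that:

(a) $Q_{ab}=0$ if $d(a,b)>r$;

(b) $\frac14\mathrm{Var}_\pi(x)\le x^\top Qx\le\mathrm{Var}_\pi(x)$ for all $x\in\mathbb R^H$;

(c) $|o^{-1}(a)|\le192\,n\pi_a$ for all $a\in H$;

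(d) $\frac1n\sum_i d(i,o(i))\le r$.

Let $P=I-\mathrm{diag}(\pi)^{-1}Q$. This is a gossip matrix whose entries may be negative. For hub variables $x=(x_a)_{a\in H}$, define

$$g_i=\lceil d(i,o(i))/r\rceil,\qquad \ell_i=4g_i+1,\qquad U_ix=\sum_aU_{ia}x_a:=(P^{g_i}x)_{o(i)}.$$

Node $i$ reads the model as $U_ix$, and its reply is used $\ell_i$ iterations later. A remote node thus reads a more thoroughly averaged model, which spreads the effect of its delay over many hubs. Let $n_g=|\{i:g_i=g\}|$ for $0\le g\le\max_ig_i$, and set

$$\kappa_g=2n_g/n+385(9/16)^g,\qquad \eta=\mu/11000.$$

All variables with time index $t\le0$ are zero. Each sample has a dual variable that stays at its node. With $l^*$ denoting the convex conjugate, it is updated by the proximal step

$$y_{ij}(t)=\operatorname*{argmax}_y\Big\{t\big(\langle y,U_ix(t)\rangle-l^*(y,\xi_{ij})\big)-\frac{\|y-y_{ij}(t-\ell_i)\|^2}{2\eta}\Big\}. \tag{2}$$

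Let $\bar y_i=\frac1q\sum_jy_{ij}$. Node $i$ draws fresh noise $\nu_i(t)\sim\mathcal N(0,\sigma^2I)$ and releases

$$\zeta_i(t)=\bar y_i(t)+\frac{t}{t+\ell_i}\big(\bar y_i(t)-\bar y_i(t-\ell_i)\big)+\nu_i(t). \tag{3}$$

Hub $a$ keeps a consensus multiplier $\lambda_a$ and computes

$$\begin{aligned}
v_a(t)&=\frac tn\sum_iU_{ia}\zeta_i(t-\ell_i)+(2t-1)\lambda_a(t-1)-(t-1)\lambda_a(t-2),\\
x_a(t)&=\operatorname*{argmin}_x\Big\{\frac{\langle v_a(t),x\rangle}{\pi_a}+t\,h(x)+\frac\eta2\sum_g\kappa_g(t-4g-1)_+^2\|x-x_a(t-4g-1)\|^2\Big\}.
\end{aligned} \tag{4}$$

**Algorithm 1** Private Primal-Dual Method over a Backbone

**Input:** the backbone, the number of iterations $K$, and $\sigma$.

For $t=1,\dots,K$:

1. Each hub computes $x_a(t)$ by (4) and routes it to the hubs and nodes that use it.
2. Each hub sets $\lambda_a(t)=\lambda_a(t-1)+\eta t\,(Qx(t))_a$.
3. Each node, once $U_ix(t)$ is available, performs (2) and (3). It routes $\zeta_i(t)$ to the hubs with $U_{ia}\ne0$.

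**Output:** $\hat x=\frac{2}{K(K+1)}\sum_t\sum_at\,\pi_ax_a(t)$, computed at every node by flooding.

The iterations overlap in time, with $x(t)$ computed after round $(t-1)r$. Step 2 takes $r$ rounds. The hubs used by node $i$ lie within distance $2g_ir$, so its reply arrives before iteration $t+\ell_i$. The algorithm therefore takes at most $Kr+\Delta$ rounds.

*Remark 1.* The extrapolation is that of Chambolle and Pock (2011), and the weights $t$ also appear in Liu et al. (2022). Zhang and Jaillet (2025) use several delayed proximal centers to obtain rates that depend on an average update period. We adapt that device to latency and noise.

### 3.2 Privacy Guarantee

*Theorem 1.* (Privacy Guarantee). Under Assumption 1, Algorithm 1 with $\sigma^2=18KL^2/(q^2\rho)$ is $\rho$-private.

**Proof.** Fix the releases of iterations before $t$. They determine $x(1),\dots,x(t)$, so $y_{ij}(1),\dots,y_{ij}(t)$ depend on the data only through $\xi_{ij}$. These vectors have norm at most $L$, because they lie in the domain of $l^*$. Changing one sample therefore moves the mean of one release (3) by at most $6L/q$. Each iteration is $\rho/K$-private, and all messages are functions of the releases. ∎

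*Remark 2.* The factor $1/q$ above comes from averaging over all local samples. Liu et al. (2022) attach this factor to a single sampled subgradient, whose sensitivity is $2L$. That step would need a separate subsampling argument, and we use their utility level only as a benchmark.

### 3.3 Privacy-Utility-Communication Tradeoff

The next two theorems are proved in Appendices B and C.

*Theorem 2.* (Utility Loss). Under the conditions of Theorem 1, Algorithm 1 uses at most $K\lceil26\Gamma_s\rceil+\Delta$ rounds and satisfies

$$\mathbb E[F(\hat x)-F(x^*)]\le\frac{CL^2}{\mu}\Big(\frac1{K^2}+\frac{s\,m}{nq^2\rho}\Big). \tag{5}$$

With $\sigma=0$, the second term is absent.

All our lower bounds use $h(x)=\frac\mu2\|x\|^2$ and $l(x,\xi)=\max_{w\in\xi}\langle w,x\rangle$. Here a sample $\xi$ is a nonempty finite subset of the ball of radius $L$.

*Theorem 3.* (Round Lower Bound). Fix any connected graph, $1\le s\le n$, $T\ge\Delta$ and $B\ge1$. If

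$$m\ge C\Big(\frac T{\Gamma_s}\Big)^3\Big[\Big(\frac ns-1\Big)B+\ln(nTB)\Big], \tag{6}$$

then every $T$-round protocol with leakage $B$ has utility loss at least $cL^2\Gamma_s^2/(\mu T^2)$.

For $s=n$, the leakage enters (6) only through its logarithm. The theorem then also covers non-private protocols that send polynomially many bits.

The second term of (5) with $s=1$ is optimal. Bounds of this kind are known (Lowy and Razaviyayn, 2023), and Appendix D proves one for our model.

*Proposition 1.* If $\rho\le m/4$, every $\rho$-private protocol has utility loss at least $c\frac{L^2}\mu\min\{1,m/(nq^2\rho)\}$.

Let $T^*(k)$ be the least $T$ such that, for every $l$ and $h$ satisfying Assumption 1, some $\rho$-private $T$-round protocol has utility loss at most $L^2/(\mu k^2)$.

*Corollary 1.* (Round Complexity). There is an absolute constant $C_1\ge1$ for which the following holds. Let $k\ge3$ and $B=2q^2\rho+\ln(10n)$. Suppose that

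$$C_1k^3\ln(nkB)\le m\le\frac{nq^2\rho}{C_1k^2},$$

and put

$$s_1=\min\Big\{n,\Big\lfloor\frac{nq^2\rho}{C_1mk^2}\Big\rfloor\Big\},\qquad s_2=\min\Big\{n,\Big\lceil\frac{C_1nBk^3}{m}\Big\rceil\Big\}.$$

Then, on every connected graph,

$$c\,(\Delta+k\Gamma_{s_2})\le T^*(k)\le C\,(\Delta+k\Gamma_{s_1}). \tag{7}$$

In particular:

(i) If $k^2\le q^2\rho/(C_1m)$, then $T^*(k)=\Theta\big(\Delta+k(S+\tau)\big)$.

(ii) In general, the two sides of (7) differ by a factor $\mathcal O(\log(kB/(q^2\rho)))$. This is $\mathcal O(\log k)$ when $q^2\rho\ge\ln n$.

**Proof.** The upper bound is Theorem 2 with $s=s_1$ and $K=\lceil Ck\rceil$.

For the lower bound, one endpoint of a diameter has at least half of the nodes at distance at least $\Delta/2$. Give those nodes the loss $Lx_1$ or $-Lx_1$, with a common sign, and give the others zero loss. If $T<\Delta/2$, the endpoint's output does not depend on the sign. Its utility loss is then at least $L^2/(8\mu)$, so $T^*(k)\ge\Delta/2$.

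Now let $T=\lfloor c'k\Gamma_{s_2}\rfloor$ for a small absolute $c'$. If $T<\Delta$, we are done. Otherwise (6) holds, because $(n/s_2-1)B\le m/(C_1k^3)$ and $T\le3kn$. Theorem 3 gives $T^*(k)>T$.

In case (i), $s_1=s_2=n$. In general $1\le s_2/s_1\le Ck^5B/(q^2\rho)$, and Lemma 2(c) gives (ii). ∎

*Remark 3.* Case (i) covers all utility losses above $C_1mL^2/(\mu q^2\rho)$, which is the level of Liu et al. (2022). At the optimal level we have $s_1=1$. If also $q^2\rho\ge\ln n$, then $T^*(k)$ lies between constant multiples of $\Delta+k\bar d/\log k$ and $\Delta+k\bar d$.

*Remark 4.* We do not close the logarithmic gap in (ii), and we do not determine $T^*(k)$ in low dimension. Theorem 3 covers Rényi and pure DP, but not every $(\epsilon,\delta)$-DP protocol. Algorithm 1 assumes a known graph and exact proximal steps, and it may route several vectors over an edge in one round.

## 4. EXAMPLES

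### 4.1 Graphs Governed by the Mean Distance

If $S+1\ge c\bar d$, then Lemma 2 gives $\Gamma_s=\Theta(\bar d)$ for all $s$. In that case (7) is tight at every utility level that it covers. Taking $A$ in Definition 3 to be half of the ring, half of the grid, or the clique gives the following.

| Graph | $\Gamma_s$ | $T^*(k)$ |
|---|---|---|
| Ring | $\Theta(n)$ | $\Theta(kn)$ |
| Square grid | $\Theta(\sqrt n)$ | $\Theta(k\sqrt n)$ |
| Clique with an attached path of $\ell\le n/2$ nodes | $\Theta(1+\ell^2/n)$ | $\Theta(\ell+k+k\ell^2/n)$ |

In the last example with $\ell\asymp\sqrt n$, the answer is $\Theta(\sqrt n+k)$. The diameter bound is of order $k\sqrt n$. The spectral bound is no better: using the distance to the clique as a test function shows $1-\beta=\mathcal O(1/n)$ for every $W$.

### 4.2 Expanders

Consider expanders of fixed degree and spectral gap, with constants allowed to depend on both. Lemma 2(a) gives $S+\tau=\Theta(1)$. Counting the nodes in a ball and applying Lemma 2(c) gives $\Gamma_s=\Theta(\ln(2n/s))$. Without noise, Algorithm 1 needs only $\mathcal O(k+\ln n)$ rounds.

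Under the conditions of Corollary 1, suppose also that $q^2\rho\ge\ln n$ and $m\ge C_1k^4B$. Both $\ln(2n/s_1)$ and $\ln(2n/s_2)$ are then $\Theta(\ln(m/B))$, so

$$T^*(k)=\Theta\big(\ln n+k\ln(m/B)\big).$$

At the optimal utility level, $n\asymp mk^2/B$, and this becomes $\Theta(k\ln n)$. In this regime each node may reveal so little that every step of progress requires information from a large ball. A constant spectral gap does not remove that delay.

## Appendix A. PROOFS OF LEMMAS 1–3

**Proof of Lemma 1.** Take as reference the kernels on a fixed dummy dataset. Let $D'$ be $D$ with $D_i$ replaced by the dummy. Under $D'$, the sequence $\Lambda_i^t$ is the likelihood-ratio martingale of $D$ against $D'$. Group privacy at order 2 gives $\mathbb E_{D'}(\Lambda_i^T)^2\le e^{2q^2\rho}$. Stopping when the martingale first exceeds $e^B$ yields

$$\Pr\nolimits_D\big[\max_t\Lambda_i^t>e^B\big]\le e^{-B}\,\mathbb E_{D'}(\Lambda_i^T)^2\le\frac1{10n}.$$

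A union bound over $i$ proves the first claim. For the second, use uniform reference kernels. ∎

**Proof of Lemma 2.** (a) A Chebyshev polynomial $p$ of degree $\mathcal O(1/\sqrt{1-\beta})$ satisfies $\|p(W)-\mathbf 1\mathbf 1^\top/n\|<1/200$. If its degree were below $\tau$, the vectors in Definition 3 would satisfy $\sum_{i,j}p(W)_{ij}\langle u_i,v_j\rangle=0$. This would give $\langle\bar u,\bar v\rangle<1/200$, a contradiction.

For the spread, let $\phi=d(\cdot,A)$ with $A$ extremal. It has mean $S$ and vanishes on at least half of the nodes. Hence

$$(1-\beta)\frac{S^2}2\le(1-\beta)\mathrm{Var}(\phi)\le\frac1{2n}\sum_{i,j}W_{ij}(\phi_i-\phi_j)^2\le\frac12.$$

(b) At least $1/200$ of all pairs are at distance at least $\tau$, so $\tau\le200\bar d$. Bounding $d(i,A)$ by the average distance from $i$ to $A$ gives $S\le2\bar d$. Markov's inequality at the best center gives $R_1\le2\bar d$. Conversely, taking $A$ to be the ball that defines $R_1$ gives $\bar d\le2(S+R_1)$.

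(c) Among $s$ balls covering half of the nodes, some $\lceil s/2\rceil$ cover a set $V$ with $|V|\ge n/4$. The set $A=\{i:d(i,V)>4S\}$ has fewer than $n/2$ nodes, since otherwise $S\ge\frac1n\sum_{i\in V}d(i,A)>S$. Thus $R_{\lceil s/2\rceil}\le R_s+4S$. Iterating proves the claim. ∎

**Proof of Lemma 3.** Choose $s$ balls of radius $R_s$ covering a set $A$ with $|A|\ge n/2$. Assign each $i\in A$ to the center $o_0(i)$ of a ball containing it. Put $w_a=|o_0^{-1}(a)|/n$, and discard centers with $w_a=0$. Call a pair of centers *close* if their distance is at most $\tau+2R_s$.

*A local approximation of averaging.* Minimize $\sum_a\lambda_a$ over vectors $\lambda$ and symmetric matrices $V$ supported on close pairs, subject to

$$-\mathrm{diag}(\lambda)\preceq ww^\top-V\preceq\mathrm{diag}(\lambda).$$

The dual program maximizes $\langle ww^\top,X-Y\rangle$ over $X,Y\succeq0$, with $X_{aa}+Y_{aa}=1$ and $X_{ab}=Y_{ab}$ on close pairs. Both programs are strictly feasible, so their values are equal and attained.

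Write $X,Y$ as the Gram matrices of $(x_a),(y_a)$. For $i\in A$, put $u_i=(x_{o_0(i)},y_{o_0(i)})$ and $v_i=(x_{o_0(i)},-y_{o_0(i)})$. Put $u_i=v_i=0$ elsewhere. Then $u_i\perp v_j$ whenever $d(i,j)\le\tau$, and $\langle\bar u,\bar v\rangle$ equals the dual objective. By maximality of $\tau$, the common value is below $1/200$.

*The matrix $Q$.* The set $H_1=\{a:\lambda_a\le w_a/20\}$ has $w$-weight between $0.4$ and $1$. On $H_1$, the matrix $\tilde V_{ab}=V_{ab}/\sqrt{w_aw_b}$ satisfies $\|\tilde V-\sqrt w\sqrt w^\top\|\le0.05$. Its top eigenvalue $\lambda^*$ therefore lies in $[0.35,1.05]$, and its other eigenvalues lie in $[-0.05,0.05]$. Its unit top eigenvector $\psi$ satisfies $\langle\psi,\sqrt w\rangle^2\ge0.3$. Define

$$H=\{a\in H_1:\psi_a\ne0\},\qquad\pi_a=\psi_a^2,\qquad Q=\tfrac1{1.1}\,\mathrm{diag}(\psi)(\lambda^*I-\tilde V)\,\mathrm{diag}(\psi),$$

with $Q$ restricted to $H$. Property (a) is immediate. The component of $(\psi_ax_a)_a$ orthogonal to $\psi$ has squared norm $\mathrm{Var}_\pi(x)$. The eigenvalues of $\lambda^*I-\tilde V$ on that subspace lie in $[0.3,1.1]$, which proves (b).

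*The assignment.* Let $H_2=\{a\in H:\pi_a\ge w_a/16\}$. By Cauchy–Schwarz, $\sqrt{0.3}\le\sqrt{w(H_2)}+1/4$. Thus $A_2=o_0^{-1}(H_2)$ has at least $n/12$ nodes.

A 1-Lipschitz function $\phi$ with median zero has $\frac1n\sum_i|\phi_i|\le2S$, by Definition 3 applied to $\{\phi\le0\}$ and $\{\phi\ge0\}$. Its averages over $N$ and $A_2$ therefore differ by at most $26S$. Kantorovich duality gives a fractional assignment of $N$ to $A_2$ with mean distance at most $26S$ and load at most 12 per node. By integrality of the transportation polytope, an integral assignment has the same bounds.

Compose this assignment with $o_0$ to obtain $o$. Each $a\in H_2$ receives at most $12nw_a\le192n\pi_a$ nodes, and the other hubs receive none. The mean distance is at most $26S+R_s\le r$. ∎

## Appendix B. PROOF OF THEOREM 2

*Block notation.* For hub variables, write $\|x\|_\pi^2=\sum_a\pi_a\|x_a\|^2$, $\bar x=\sum_a\pi_ax_a$ and $h_\pi(x)=\sum_a\pi_ah(x_a)$.

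Collect the $y_{ij}$ with $g_i=g$ into a block $y_g$. Give it the inner product $\frac1{nq}\sum_{i,j}\langle y_{ij},y'_{ij}\rangle$ and the delay $\ell_g=4g+1$. Let $A_gx$ have entry $U_ix$ at position $(i,j)$, and let $\Psi_g(y_g)=\frac1{nq}\sum_{i,j}l^*(y_{ij},\xi_{ij})$.

Append to block 0 a component $\omega$ with the standard inner product. The corresponding component of $A_0x$ is $Q^{1/2}x$, and $\Psi_0$ does not depend on $\omega$. With $\omega(t)=\omega(t-1)+\eta tQ^{1/2}x(t)$, we have $\lambda(t)=Q^{1/2}\omega(t)$. Define

$$\mathcal L(x,y)=\sum_g\big[\langle y_g,A_gx\rangle-\Psi_g(y_g)\big]+h_\pi(x).$$

By Lemma 3(b), $P$ fixes constants and contracts vectors of $\pi$-mean zero by $3/4$ in $\|\cdot\|_\pi$. Lemma 3(c) then gives

$$\frac1n\sum_{i:g_i=g}\|U_ix-\bar x\|^2\le192\,(9/16)^g\,\mathrm{Var}_\pi(x).$$

Also $\frac1n\sum_i\ell_i\le9$ by Lemma 3(d). It follows that

$$\|A_gx\|^2\le\kappa_g\|x\|_\pi^2,\qquad\frac1n\sum_i\|U_ix-\bar x\|\le42\|Q^{1/2}x\|,\qquad\sum_g\kappa_g\ell_g\le5500. \tag{B.1}$$

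*The dual steps.* Put $e_g(t)=y_g(t)-y_g(t-\ell_g)$. The objective of each dual step is $1/\eta$-strongly concave. Compare its maximizer with any $y^\circ$ and telescope over $t=1,\dots,K$ to get

$$\sum_tt\big[\mathcal L(x(t),y^\circ)-\mathcal L(x(t),y(t))\big]\le\frac1{2\eta}\sum_g\Big[\ell_g\|y_g^\circ\|^2-\sum_t\|e_g(t)\|^2\Big]. \tag{B.2}$$

*The primal steps.* Let $\varepsilon_a(t)=\frac1{n\pi_a}\sum_iU_{ia}\nu_i(t-\ell_i)$ and $\tilde y_g(t)=t\,y_g(t-\ell_g)+(t-\ell_g)_+e_g(t-\ell_g)$. By (4), $x(t)$ minimizes

$$\sum_g\langle\tilde y_g(t),A_gx\rangle+t\langle\varepsilon(t),x\rangle_\pi+t\,h_\pi(x)+\frac\eta2\sum_g\kappa_g(t-\ell_g)_+^2\|x-x(t-\ell_g)\|_\pi^2. \tag{B.3}$$

We have $t^2-(t-\ell)_+^2\le2t\ell$ and $2\eta\sum_g\kappa_g\ell_g\le\mu$. Hence (B.3) is strongly convex in $\|\cdot\|_\pi$ with modulus at least $\eta t^2\sum_g\kappa_g$.

Identify $x^*$ with the constant vector on $H$. Set $\delta(t)=x(t)-x^*$ for $t\le K$, and $\delta(t)=0$ for $t>K$. Compare (B.3) at $x(t)$ and at $x^*$, using the identity

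$$t\,y_g(t)-\tilde y_g(t)=t\,e_g(t)-(t-\ell_g)_+e_g(t-\ell_g).$$

Sum over $t$ and shift the delayed indices. With $\delta_g(t)=\delta(t)-\delta(t+\ell_g)$, the result is

$$\begin{aligned}
\sum_tt\big[\mathcal L(x(t),y(t))-\mathcal L(x^*,y(t))\big]\le{}&\sum_{g,t}\Big[t\langle e_g(t),A_g\delta_g(t)\rangle-\frac{\eta\kappa_gt^2}2\|\delta_g(t)\|_\pi^2\Big]\\
&-\sum_tt\langle\varepsilon(t),\delta(t)\rangle_\pi.
\end{aligned}$$

By (B.1) and Young's inequality, each bracket on the right is at most $\|e_g(t)\|^2/(2\eta)$. Adding (B.2) gives, for every realization and every $y^\circ$,

$$\sum_tt\big[\mathcal L(x(t),y^\circ)-\mathcal L(x^*,y(t))\big]\le\frac1{2\eta}\sum_g\ell_g\|y_g^\circ\|^2-\sum_tt\langle\varepsilon(t),\delta(t)\rangle_\pi. \tag{B.4}$$

*The comparator.* Let $\tilde x$ be the average of the $x(t)$ with weights proportional to $t$. Choose $y_{ij}^\circ\in\partial l(U_i\tilde x,\xi_{ij})$, and choose $\omega^\circ$ of norm $42L$ aligned with $Q^{1/2}\tilde x$. By (B.1) and convexity of $h$, we have $\mathcal L(\tilde x,y^\circ)\ge F(\hat x)$. Moreover, $\mathcal L(x^*,y)\le F(x^*)$ for every $y$.

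The left side of (B.4) is therefore at least $\frac{K^2}2(F(\hat x)-F(x^*))$. On the right side, $\sum_g\ell_g\|y_g^\circ\|^2\le(9+42^2)L^2$.

*The noise.* Let $x^\circ(t)$ minimize (B.3) without its noise term. The vectors $\nu_i(t-\ell_i)$ are first used at iteration $t$, so $x^\circ(t)$ is independent of $\varepsilon(t)$. Strong convexity gives

$$\|x(t)-x^\circ(t)\|_\pi\le\frac{\|\varepsilon(t)\|_\pi}{\eta t\sum_g\kappa_g}.$$

Applying (B.1) to a vector supported on hub $a$ gives $\frac1n\sum_iU_{ia}^2\le\pi_a\sum_g\kappa_g$. Thus $\mathbb E\|\varepsilon(t)\|_\pi^2\le(sm\sigma^2/n)\sum_g\kappa_g$. Each term $-t\langle\varepsilon(t),\delta(t)\rangle_\pi$ then has expectation at most $sm\sigma^2/(n\eta)$. Consequently,

$$\mathbb E[F(\hat x)-F(x^*)]\le\frac{1773L^2}{\eta K^2}+\frac{2sm\sigma^2}{\eta nK}.$$

Substituting $\eta$ and $\sigma$ proves (5). ∎

## Appendix C. PROOF OF THEOREM 3

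We distribute a chain of linear forms over the graph and hide each form in a long list of decoys. A node cannot communicate a form until it has learned enough to recognize it. The idea of hiding the next step in a large table comes from pointer chasing (Nisan and Wigderson, 1993), which Joseph et al. (2019) used for local DP. The following definition describes the chains that we need.

*Definition 4.* A *$(J,\gamma,\chi)$-relay* consists of vectors $w_{ib}$ ($i\in N$, $1\le b\le J$) and $p,p',e$ in a Hilbert space, real times $t_{ib}$, and sets $X_i\subseteq N\setminus\{i\}$ with $|X_i|\le\chi$, such that:

(R1) For each $i$, the $w_{ib}$ are mutually orthogonal and $\sum_b\|w_{ib}\|^2\le1$.

(R2) $w_{ib}\perp w_{jb'}$ whenever $j\notin X_i$ and $t_{ib}-t_{jb'}>d(i,j)$.

(R3) $\frac1n\sum_{i,b}w_{ib}=p-p'$ and $p\perp p'$. Moreover, $w_{ib}\perp p$ if $t_{ib}>0$, and $w_{ib}\perp p'$ if $t_{ib}\le T$.

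(R4) $e$ is a unit vector orthogonal to every $w_{ib}$, and $\langle p,e\rangle=\gamma>0$.

These conditions imply $\|p\|,\|p'\|\le1$. Theorem 3 follows by combining the next two lemmas.

*Lemma 4.* Suppose that a $(J,\gamma,\chi)$-relay exists and $m\ge CJ\gamma^{-2}(\chi B+\ln(nJTB))$. Then every $T$-round protocol with leakage $B$ has utility loss at least $cL^2\gamma^2/\mu$.

*Lemma 5.* If $T\ge\Delta$, there is a relay with $J\le CT/\Gamma_s$, $\gamma\ge c\Gamma_s/T$ and $\chi=n/s-1$.

### C.1 Proof of Lemma 4

*Step 1: the instance.* Restrict to the finite-dimensional span of the relay. Let $G$ map this span to $\mathbb R^m$, with independent $\mathcal N(0,1/m)$ entries in an orthonormal basis. Put $M=\lceil3200\,n^2T^2Be^{2\chi B}\rceil$.

Independently for each $(i,b)$, draw a list of $M$ independent $\mathcal N(0,\|w_{ib}\|^2I/m)$ vectors. Overwrite one uniformly chosen entry by the *planted* vector $Gw_{ib}$. All $q$ samples at node $i$ equal

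$$\xi_i=\Big\{\tfrac L6\Big(\sum_bg_b-Gp\Big):\ g_b\text{ is an entry of list }(i,b)\Big\}.$$

If this set leaves the ball of radius $L$, replace it by $\{0\}$.

By (R1), the entries at one node are independent. By (R4), each entry is independent of $Ge$. Let $\iota=C'\sqrt{\ln(nJM)/m}$ for a suitable absolute $C'$. Gaussian tail bounds and a union bound show that the following hold together with probability at least $0.9$:

- $\frac12\le\|Ge\|^2\le2$ and $\|Gp\|\le3$;
- all $nM^J$ sums $\sum_bg_b$ have norm at most 3;
- every entry $g$ of list $(i,b)$ satisfies $\langle g,Ge\rangle\le\iota\|w_{ib}\|$;
- $\langle Gp,Ge\rangle\ge\gamma/2-\iota$.

On this event no sample is replaced. The assumption on $m$ ensures $\iota(\sqrt J+1)\le\gamma/4$. For $\theta\ge0$ we then have $F(\theta Ge)\le-L\gamma\theta/24+\mu\theta^2$. On the other hand, selecting the planted entries bounds each loss from below. Using (R3), we obtain

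$$F(x^*)\le-\frac{L^2\gamma^2}{2304\mu},\qquad F(x)\ge-\frac L6\langle Gp',x\rangle+\frac\mu2\|x\|^2\quad\text{for all }x. \tag{C.1}$$

Let $\mathcal E$ be the event $\langle Gp',\hat x_1\rangle>3\|\hat x_1\|/\sqrt m$. Outside $\mathcal E$, (C.1) gives $F(\hat x_1)\ge-L^2/(8\mu m)$. Since $m\ge C/\gamma^2$, it suffices to prove $\Pr[\mathcal E]\le0.21$.

*Step 2: a comparison process.* Let $\mathbb E^0$ denote expectation when $G$ has its Gaussian law and the transcript is generated, independently of $G$, by the reference kernels. Put $\tilde\Lambda_i^t=\Lambda_i^t$ if $\max_{u\le t}\Lambda_i^u\le e^B$, and $\tilde\Lambda_i^t=0$ otherwise.

For $O\subseteq\{1,\dots,J\}$, let $\Lambda_i^t[O]$ be the average of $\tilde\Lambda_i^t$ over node $i$'s lists when only the lists in $O$ receive their planted vector. In this average, $G$ and the transcript are held fixed. Write $*$ for the full index set, and let $O_i^t=\{b:t_{ib}\le t\}$. With $\Lambda_i^0[O]=1$ and $0/0=0$, define

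$$a_i^t=\frac{\Lambda_i^t[*]}{\Lambda_i^{t-1}[*]},\qquad\hat a_i^t=\frac{\Lambda_i^t[O_i^t]}{\Lambda_i^{t-1}[O_i^t]}.$$

Both depend on the transcript only through $z_i(t)$ and node $i$'s view. Both integrate to at most 1 against the reference kernel of $z_i(t)$.

Given $G$, the nodes' datasets are independent. Hence $\prod_{i,t}a_i^t$ is the density of $(G,Z)$ in the real execution, restricted to the event of Definition 2.

The product $\prod\hat a_i^t$ depends on $G$ only through $Gp$ and the $Gw_{ib}$ with $t_{ib}\le T$. By (R3), these are independent of $Gp'$. A Gaussian tail bound gives $\mathbb E^0[1_{\mathcal E}\prod\hat a_i^t]\le0.01$. Therefore

$$\Pr[\mathcal E]\le0.11+\mathbb E^0\Big[\prod_{i,t}a_i^t-\prod_{i,t}\min\{a_i^t,\hat a_i^t\}\Big]. \tag{C.2}$$

*Step 3: reduction to one node.* Order the messages by round, and within a round by node. Telescope the difference in (C.2). The term for $(i,t)$ contains the factor $\min\{a,\hat a\}$ for each earlier message, the factor $(a_i^t-\hat a_i^t)_+$, and the factor $a$ for each later message.

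Let $\mathcal C=\{(j,u):u+d(i,j)\le t\}$. No kernel or factor indexed by $\mathcal C$ depends on a message outside $\mathcal C$. We can therefore integrate out the other messages in reverse order, each contributing at most 1.

Within $\mathcal C$, bound the minimum by $a$ at the nodes in $X_i\cup\{i\}$, and by $\hat a$ elsewhere. The factors of each node in $X_i$ multiply to at most $e^B$. Let $Y$ be the product of the $\hat a_j^u$ over $(j,u)\in\mathcal C$ with $j\notin X_i\cup\{i\}$. The term for $(i,t)$ is at most

$$e^{\chi B}\,\mathbb E^0\big[Y\,\Lambda_i^{t-1}[*]\,|a_i^t-\hat a_i^t|\big].$$

Writing $O=O_i^t$, the triangle inequality bounds this by

$$e^{\chi B}\,\mathbb E^0\Big[Y\big|\Lambda_i^t[*]-\Lambda_i^t[O]\big|+Y\hat a_i^t\big|\Lambda_i^{t-1}[*]-\Lambda_i^{t-1}[O]\big|\Big]. \tag{C.3}$$

*Step 4: the effect of planting.* Condition on the transcript and on the restriction of $G$ to the orthogonal complement of $\{w_{ib}:b\notin O\}$. Call this information $\mathcal F$.

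Every planted vector used in $Y$ has $j\notin X_i$ and $t_{jb'}\le t-d(i,j)$, whereas $t_{ib}>t$ for $b\notin O$. By (R1)–(R3), the quantities $Y$, $\hat a_i^t$ and $\Lambda_i^u[O]$ are therefore $\mathcal F$-measurable. Given $\mathcal F$, the vectors $Gw_{ib}$ with $b\notin O$ are independent and have the same laws as their decoys.

Fix $u\in\{t-1,t\}$, and let $\mathsf P$ be the product law of the unplanted lists outside $O$. Averaging $\tilde\Lambda_i^u$ over the lists in $O$ gives a function $\phi$ of the remaining lists. It takes values in $[0,e^B]$ and has $\mathsf P$-mean $\Lambda:=\Lambda_i^u[O]$. If $\Lambda>0$, the law $\mathsf Q=\phi\mathsf P/\Lambda$ satisfies $\mathrm{KL}(\mathsf Q\|\mathsf P)\le B-\ln\Lambda$.

Let $\mathbf v$ select one uniform position from each of these lists, and let $\mathsf Q_{\mathbf v},\mathsf P_{\mathbf v}$ be the corresponding marginals. Then $\Lambda_i^u[*]/\Lambda$ is the average over $\mathbf v$ of $d\mathsf Q_{\mathbf v}/d\mathsf P_{\mathbf v}$, evaluated at the planted vectors. The $M$ cyclic shifts of $\mathbf v$ partition the entries. Superadditivity of relative entropy against a product law gives

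$$\mathbb E_{\mathbf v}\mathrm{KL}(\mathsf Q_{\mathbf v}\|\mathsf P_{\mathbf v})\le\frac{B-\ln\Lambda}M.$$

By Pinsker's and Jensen's inequalities,

$$\mathbb E^0\Big[\big|\Lambda_i^u[*]-\Lambda\big|\ \Big|\ \mathcal F\Big]\le\Lambda\sqrt{\frac{2(B-\ln\Lambda)}M}\le(\Lambda+1)\sqrt{\frac{2B}M}.$$

The final bound also holds when $\Lambda=0$, since the left side then vanishes.

Each of $Y$, $Y\Lambda_i^t[O]$, $Y\hat a_i^t$ and $Y\hat a_i^t\Lambda_i^{t-1}[O]$ is a product of one-step densities of mass at most 1. Each therefore has expectation at most 1. So (C.3) is at most $4e^{\chi B}\sqrt{2B/M}\le0.1/(nT)$. Summing over $(i,t)$ in (C.2) proves $\Pr[\mathcal E]\le0.21$. ∎

### C.2 Proof of Lemma 5

One of $\tau,R_s,S$ is at least $\Gamma_s/3$. We construct a relay for each case. Zero vectors may be added so that all nodes have the same number $J$ of vectors.

*An alternating chain.* This construction extends the two-party chain of Arjevani and Shamir (2015). Let $1\le r\le T$. Suppose that vectors $u_i,v_i$ have norm at most an absolute constant $C_2$ and a common average $f$ with $\|f\|\ge c$. Suppose also that

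$$u_i\perp v_j\ \text{ and }\ v_i\perp u_j\qquad\text{whenever }d(i,j)<r\text{ and }j\notin X_i. \tag{C.4}$$

Set $J=\lceil T/r\rceil+2$ and $\alpha=1/(C_2\sqrt{2J})$. For orthonormal $e_0,\dots,e_J$, define $t_{ib}=(b-1)r$ and

$$w_{ib}=\alpha(e_{b-1}-e_b)\otimes\begin{cases}u_i,&b\text{ odd},\\v_i,&b\text{ even}.\end{cases}$$

Take $p=\alpha e_0\otimes f$ and $p'=\alpha e_J\otimes f$. Let $e$ be the unit vector along $\sum_be_b\otimes f$.

Vectors whose indices $b$ differ by at least 2 are orthogonal. Condition (C.4) handles indices that differ by 1, giving (R1) and (R2). The average telescopes, $t_{i1}=0$, and $t_{iJ}>T$, giving (R3). Finally, (R4) holds with $\gamma=\alpha\|f\|/\sqrt{J+1}\ge cr/T$, and $J\le4T/r$.

*The mixing radius.* Take the vectors of Definition 3, and let $\vartheta=\langle\bar u,\bar v\rangle\ge1/200$. The positive definite matrix

$$V=I-\frac{\bar u\bar u^\top}{\|\bar u\|^2}+\frac{\bar v\bar v^\top}{\vartheta}$$

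satisfies $V\bar u=\bar v$. Its inverse is

$$V^{-1}=\Big(I-\frac{\bar u\bar v^\top}\vartheta\Big)\Big(I-\frac{\bar v\bar u^\top}\vartheta\Big)+\frac{\bar u\bar u^\top}\vartheta.$$

Both matrices have norm bounded by an absolute constant. Replacing $u_i,v_i$ by $V^{1/2}u_i,V^{-1/2}v_i$ preserves every $\langle u_i,v_j\rangle$. The two averages become equal, with squared norm $\vartheta$. Apply the alternating chain with $r=\tau$ and $X_i=\emptyset$.

*The pooling radius.* Let $r=\lceil R_s/2\rceil$. Call a node *sparse* if its ball of radius $r-1$ has fewer than $n/s$ nodes.

More than half of the nodes are sparse. Otherwise, take a maximal disjoint family of such balls centered at non-sparse nodes. It has at most $s$ members. Doubling their radii covers every non-sparse node, which contradicts $2(r-1)<R_s$.

Choose two disjoint sets of sparse nodes of equal size, at least $n/6$ each. Let the scalars $u_i,v_i$ be their indicators. For sparse $i$, let $X_i$ be its ball of radius $r-1$ with $i$ removed. For other $i$, let $X_i=\emptyset$. Then $|X_i|\le n/s-1$ and (C.4) holds, so the alternating chain applies.

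*The spread.* Here all distance scales contribute to a single chain, and $X_i=\emptyset$. Let $A$ attain $S$. For $j\ge0$, put

$$N_j=\{i:2^j\le d(i,A)<2^{j+1}\},\qquad\omega_j=|N_j|/n,\qquad\Sigma=\sum_j\omega_j2^j\in[S/2,S].$$

Discard the empty scales. Next discard those with $\omega_j<\frac14\sum_{j'\ge j}\omega_{j'}$, which contribute at most $\Sigma/2$ in total. Then discard those with $2^j<\Sigma/4$, which contribute at most $\Sigma/4$. Of the rest, keep the parity class $\mathcal J$ with the larger contribution. Thus $\Sigma':=\sum_{j\in\mathcal J}\omega_j2^j\ge S/16$.

Set $\kappa=\Sigma'/8$. For $y\in\mathbb R$, define

$$\Phi_j(y)=\sum_{j'\in\mathcal J,\ j'\ge j}\omega_{j'}\,\mathrm{dist}(y,2^{j'}\mathbb Z),\qquad\Phi=\Phi_0.$$

Give node $i$ the function

$$\varphi_i=\begin{cases}\big(\min\{\kappa,\Phi_j\}-\min\{\kappa,\Phi_{j+1}\}\big)/\omega_j,&i\in N_j,\ j\in\mathcal J,\\ (n/|A|)\,(\kappa-\Phi)_+,&i\in A,\\0,&\text{otherwise}.\end{cases}$$

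By telescoping, $\frac1n\sum_i\varphi_i\equiv\kappa$. By the choice of scales, each $\varphi_i$ is 8-Lipschitz. Its values lie in $[0,\Delta]$.

The *blocks* of a node in $N_j$, $j\in\mathcal J$, are the open intervals between consecutive multiples of $2^j$. The blocks of a node in $A$ are the components of $\{\Phi<\kappa\}$. In both cases $\varphi_i$ vanishes at the endpoints of its blocks.

Let $\ell$ be a power of two in $[8T,16T)$. It is a period of $\Phi$, because $2^j\le\Delta\le T$ for $j\in\mathcal J$. The function $\Phi$ has mean $\Sigma'/4$ and maximum at most $\Sigma'/2$. Hence $\{\Phi\ge\kappa\}$ occupies at least a third of each period. Define the clock

$$\theta(y)=\frac12\int_0^y1\{\Phi(y')\ge\kappa\}\,dy'.$$

Then $\theta(\ell)\ge\ell/6>T$. The clock is constant on each block of $A$, and it increases by at most $2^{j-1}$ on a block of $N_j$.

Let $\psi$ equal 1 on $[0,\ell]$, vanish outside $[-\ell,2\ell]$, and interpolate linearly in between. Put $\alpha=1/(9\sqrt{3\ell})$. For each block $I$ of node $i$ that meets $(-\ell,2\ell)$, define in $L^2(\mathbb R)$

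$$w_{iI}=\alpha\,(\psi\varphi_i)'\,1_I,\qquad t_{iI}=\theta(\inf I).$$

Finally, set

$$p=\frac{\alpha\kappa}\ell1_{[-\ell,0]},\qquad p'=\frac{\alpha\kappa}\ell1_{[\ell,2\ell]},\qquad e=\frac{1_{[-\ell,2\ell]}}{\sqrt{3\ell}}.$$

We verify the four conditions.

(R1) The blocks of a node are disjoint, and $|(\psi\varphi_i)'|\le9$.

(R2) Non-orthogonal vectors have overlapping blocks. If both nodes lie in the same $N_j$, or both lie in $A$, the blocks and their times coincide. Otherwise, let $j$ be the largest scale involved. The times differ by at most $2^{j-1}$. Since the retained scales have equal parity, the two nodes are at distance at least $2^{j-1}$.

(R3) The average is $\alpha\kappa\psi'=p-p'$. A block with positive time lies to the right of 0. A block that meets $(\ell,2\ell)$ either starts at or after $\ell$, or has a constant clock. In both cases its time is at least $\theta(\ell)>T$.

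(R4) Each $w_{iI}$ is supported in $[-\ell,2\ell]$ and has integral zero. Moreover, $\gamma=\kappa/(27\ell)\ge cS/T$.

It remains to count the blocks. Every retained scale has $2^j\ge S/8$, and $\Phi$ is affine between consecutive multiples of half the smallest such $2^j$. Each node therefore has $\mathcal O(T/S)$ blocks. ∎

## Appendix D. PROOF OF PROPOSITION 1

Let $u=\min\{q,\lfloor\sqrt{m/(4\rho)}\rfloor\}$. Give node $i$ a vector $v_i\in\{\pm1\}^m$, with $u$ copies of the loss $-L\langle v_i,x\rangle/\sqrt m$ and $q-u$ zero losses. Rescale $\hat x_1$ to an estimate $\hat v$ of the average $\bar v$. The excess risk is then

$$\frac{L^2u^2}{2\mu q^2m}\|\hat v-\bar v\|^2.$$

Let $\mathcal R$ be the worst-case value of $\mathbb E\|\hat v-\bar v\|^2$.

Draw all coordinates independently, with $\mathbb Ev_i=\theta\in[-\frac12,\frac12]^m$. Group privacy gives $I(v_i;Z)\le u^2\rho$. Hoeffding's lemma and the variational formula for relative entropy then give

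$$\mathbb E\big\|\mathbb E[v_i-\theta\mid Z]\big\|^2\le2u^2\rho\le m/2.$$

The likelihood of $Z$ factors over the nodes, so the $v_i$ remain independent given $Z$. At $\theta=0$, summing their conditional variances gives $\mathcal R\ge m/(2n)$.

Conditional independence also makes the vectors $\mathbb E[v_i-\theta\mid Z]$ uncorrelated. The score of $Z$ is their sum, with coordinate $j$ divided by $1-\theta_j^2\ge3/4$. The Fisher information of $Z$ therefore has trace at most $4nu^2\rho$.

Use a product of squared-cosine priors on $[-\frac12,\frac12]$, whose Fisher information has trace less than $40m$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error from below by $m^2$ divided by the sum of the two traces. Thus

$$\frac{m^2}{4nu^2\rho+40m}\le\mathbb E\|\hat v-\theta\|^2\le2\mathcal R+\frac{2m}n\le6\mathcal R.$$

The utility loss is therefore at least

$$c\,\frac{L^2}\mu\cdot\frac{u^2}{q^2}\cdot\frac m{nu^2\rho+m}.$$

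Either $u=q$ or $u^2\rho\ge m/16$, and the claim follows in both cases. ∎
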